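# Sharp overlap estimates for algebraic multiplicative Schwarz methods

Claude

*Autonomous unpublished manuscript*

**Summary.** The convergence theorem of Benzi, Frommer, Nabben and Szyld for the multiplicative Schwarz method is made quantitative and extended to matrices without sign or symmetry properties. Local solves are exact, the $p$ blocks are taken in any fixed order, and every ball of radius $\delta$ in the graph of the matrix lies in a block. For a nonsingular $M$- or $H$-matrix with Jacobi matrix $J$, the convergence factor is at most $\rho(|J|)^{(2\delta+1)p/(p-1)}$, and this bound is attained. For an arbitrary matrix whose local matrices satisfy $\|A\|_2\|A_i^{-1}\|_2\le\kappa$, where $\kappa\ge2$, the method converges if $\delta\ge k\kappa\log(12\kappa)$. Here $k$ bounds the number of block boundaries meeting such a ball. The order of this threshold is optimal for $k\ge3$ and $\kappa\ge10$. Energy norm estimates for positive definite matrices, asymptotically sharp in the Hermitian case, are also given.

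*Mathematics Subject Classification:* 65F10, 65F35, 65N55

## 1. Introduction

Let
$$Au=b,\qquad A\in\mathbb C^{n\times n},\tag{1}$$
be a sparse linear system, and let the blocks $S_1,\dots,S_p$ be nonempty proper subsets covering $\{1,\dots,n\}$. Write $R_i$ for the restriction to $S_i$, and suppose that each $A_i=R_iAR_i^T$ is nonsingular. One sweep of the multiplicative Schwarz method for (1) multiplies the error by
$$T=Q_p\cdots Q_1,\qquad Q_i=I-R_i^TA_i^{-1}R_iA.\tag{2}$$

Benzi, Frommer, Nabben and Szyld [1, Theorem 3.5] proved that $T$ is a contraction in a weighted max norm when $A$ is a nonsingular $M$-matrix. They also showed that enlarging the blocks cannot then slow convergence, but gave no rate in terms of the overlap. Their theorem needs no coarse space, in contrast to the variational theory for nonsymmetric and indefinite elliptic problems [5]. It was extended to $H$-matrices by Bru, Pedroche and Szyld [3]. Echeverría, Liesen and Tichý [8] obtained bounds for two subdomains under block diagonal dominance. For Hermitian positive definite (h.p.d.) matrices there are the estimates of [2], [9] and the identity of Xu and Zikatanov [14], all expressed through decompositions of vectors over the subspaces.

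The benefit of overlap for well conditioned problems has long been known in implicit time stepping [4], [10]. The closest algebraic result we know is that of Shin, Zavala and Anitescu [13], extended to constrained quadratic programs in [12]. For a positive definite matrix with condition number $\kappa$, they obtain the factor $((\kappa-1)/(\kappa+1))^\delta$ times a constant that grows with the interface. Their method is a restricted one, which discards each local solution near the boundary of its block. The method (2) keeps those values. They can be amplified by the local solve and then read by later blocks, so decay of the local inverses does not by itself prove convergence.

Our main result, Theorem 3.1, weighs this amplification against the distance the error must travel during a sweep. Suppose that every graph ball of radius $\delta$ lies in a block and meets at most $k$ block boundaries, and put $\ell=2\delta+1$. The theorem and its energy norm counterpart give the following.

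* For nonsingular $M$- and $H$-matrices, $\rho(T)\le\rho(|J|)^{\ell p/(p-1)}$. This is the exact worst case for every $\delta\ge0$ and $p\ge2$. The case $\delta=0$ already contains the convergence statement of [1, Theorem 3.5].
* If $\|A\|_2\|A_i^{-1}\|_2\le\kappa$ for all $i$, with $\kappa\ge2$, then $\delta\ge k\kappa\log(12\kappa)$ guarantees convergence. This condition does not involve $n$, $p$, the block sizes, the vertex degrees or the ordering. For $k\ge3$ and $\kappa\ge10$ it is sharp up to an absolute factor.
* For h.p.d. matrices with condition number at most $\kappa$, the worst value of $\|T\|_A$ tends to $e^{-2y^2}$ when $p\to\infty$, $\kappa/p^2\to\infty$ and $\ell/\sqrt{p\kappa}\to y\in(0,\infty)$.

Conjugation by exponential weights is due to Combes and Thomas [6]. The decay rates per layer that appear below for a given $\kappa$ are those of Demko, Moss and Smith [7] for inverses of band matrices. Following a path through successive subdomain boundaries is suggested by the stochastic interpretation of Lions [11]. What we add is a weight that changes with every local solve, together with a count of the solves that can amplify the error along a path.

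## 2. Auxiliary results

Fix a connected undirected graph on $\{1,\dots,n\}$ in which $x\ne y$ are adjacent whenever $a_{xy}\ne0$; further edges are allowed. Let $d$ be its distance. A $\delta$-ball, for an integer $\delta\ge0$, is a set $\{y:d(x,y)\le\delta\}$. The boundary $\partial S$ consists of the vertices outside $S$ with a neighbor in $S$.

The cover has *overlap* $\delta$ if every $\delta$-ball is contained in a block. It is a *$(\delta,k)$-cover* if, in addition, every $\delta$-ball meets $\partial S_i$ for at most $k$ indices $i$. Throughout,
$$\ell=2\delta+1.$$
Every cover has overlap $0$, and adding $\delta$ layers to the parts of a partition gives overlap $\delta$. One can always take $k=p-1$, but for regular decompositions into large boxes $k$ depends only on the space dimension. A walk with fewer than $\ell$ edges lies in a $\delta$-ball, and hence in a block.

The vector $Q_iv$ agrees with $v$ outside $S_i$, and its entries in $S_i$ depend only on the entries of $v$ in $\partial S_i$.

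A *weight* is a real function $\phi$ on the vertices with $|\phi(x)-\phi(y)|\le d(x,y)$. With $\Phi=\operatorname{diag}(\phi)$, put
$$B[z]=e^{z\Phi}Be^{-z\Phi},\qquad z\in\mathbb C.$$
For local matrices we restrict $\phi$ to the block. Then $Q_i[z]$ is the projection in (2) formed from $A[z]$. If $\phi$ is integer valued and $B$ couples only equal or adjacent vertices, then
$$B[z]=e^{-z}B_-+B_0+e^zB_+\tag{3}$$
for fixed matrices $B_-,B_0,B_+$. For real $\theta$, the matrix $B[\mathrm i\theta]$ is unitarily similar to $B$.

We bound $Q_i[t]$ for three classes of matrices. For $w>0$, let $\|v\|_w=\max_x|v_x|/w_x$. When the diagonal of $A$ is nonsingular, let $J=I-\operatorname{diag}(A)^{-1}A$. By an $H$-matrix we mean one with $\rho(|J|)<1$. This class includes the nonsingular $M$-matrices.

**Lemma 2.1.** *Let $|J|w\le\mu w$ with $w>0$ and $0<\mu<1$, and let $e^{-t}=\mu$. Then $\|Q_i[t]\|_w\le1$ for all $i$ and all weights.*

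*Proof.* The $A_i$ are nonsingular by weighted diagonal dominance. For $0\le s<t$ we have $|J[s]|\le e^s|J|$, so $\|J[s]\|_w<1$. The vector $v'=Q_i[s]v$ satisfies $v'=J[s]v'$ on $S_i$. Unless $v'=0$, the maximum of $|v'_x|/w_x$ is therefore attained outside $S_i$, where $v'=v$. Thus $\|Q_i[s]\|_w\le1$. Let $s\to t$. ∎

**Lemma 2.2.** *Let $\kappa\ge2$ and*
$$\|A\|_2\|A_i^{-1}\|_2\le\kappa,\qquad i=1,\dots,p.\tag{4}$$
*If $0<\tau<1$ and $\tanh t=\tau/\kappa$, then $\|Q_i[t]\|_2\le6\kappa/(1-\tau)$ for all $i$ and all weights.*

*Proof.* Normalize $\|A\|_2=1$, put $B=A_i$, and first let $\phi$ be integer valued. For a unit vector $v$, set $f(z)=v^*(B^*B)[z]v$. Then $f(\mathrm i\theta)$ is a real trigonometric polynomial of degree at most two with values in $[\kappa^{-2},1]$.

The even part of $f$ is $P(\cosh z)$, where $P$ is a real polynomial of degree at most two mapping $[-1,1]$ into $[\kappa^{-2},1]$. The extremal property of the second Chebyshev polynomial gives
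$$\operatorname{Re}f(t)=P(\cosh t)\ge\frac{1+\kappa^{-2}}2-\frac{1-\kappa^{-2}}2\cosh2t=\kappa^{-2}\cosh^2t-\sinh^2t.$$
By (3),
$$B[t]-B[-t]=-\mathrm i\sinh t\,\bigl(B[\mathrm i\pi/2]-B[-\mathrm i\pi/2]\bigr),$$
which has norm at most $2\sinh t$. Since $f(t)=(B[-t]v)^*B[t]v$, the number $s=\|B[t]v\|_2$ satisfies $s(s+2\sinh t)\ge\operatorname{Re}f(t)$. Hence
$$s\ge\kappa^{-1}\cosh t-\sinh t\ge(1-\tau)/\kappa.$$
The maximum principle, applied to $e^{-z}A[z]$ as a polynomial in $e^{-z}$, gives $\|A[t]\|_2\le e^t$. Therefore
$$\|Q_i[t]\|_2\le1+\frac{e^t\kappa}{1-\tau}\le\frac{2e^t\kappa}{1-\tau}.$$
For a general weight $\phi$, the function $\lfloor\phi\rfloor$ is also a weight, and passing from it to $\phi$ costs a factor of at most $e^t$. Finally, $e^{2t}=(\kappa+\tau)/(\kappa-\tau)\le3$. ∎

For the third class, write $A=H+\mathrm iN$ with $H,N$ Hermitian, and assume
$$H\succ O,\qquad \lambda_{\max}(H)\le\kappa\lambda_{\min}(H),\qquad-\sigma H\preceq N\preceq\sigma H.\tag{5}$$
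Let $\|v\|_H^2=v^*Hv$. The h.p.d. case is $\sigma=0$.

**Lemma 2.3.** *Assume (5). Let $\tau>0$ satisfy $\eta=(1+4\sigma)\tau<1$, and let $\tanh(t/2)=\tau/\sqrt\kappa$. Then, for all $i$ and all integer valued weights,*
$$\|Q_i[t]\|_H\le\Lambda:=\left(1+\Bigl(\frac{\sigma+\eta}{1-\eta}\Bigr)^2\right)^{1/2}.\tag{6}$$

*Proof.* Let $\|v\|_H=1$, $h(\theta)=v^*H[\mathrm i\theta]v$ and $g(\theta)=v^*N[\mathrm i\theta]v$. These are real trigonometric polynomials of degree at most one, with
$$h(0)=1,\qquad \max h\le\kappa\min h\le\kappa,\qquad |g|\le\sigma h.$$
Every real trigonometric polynomial $f$ of degree at most one satisfies
$$f'(0)^2=(f(0)-\min f)(\max f-f(0)).$$
Thus $h'(0)^2\le\kappa(1-\min h)\min h\le\kappa/4$. Applying the identity to $\sigma h\pm g$, whose values lie in $[0,2\sigma\kappa]$, and averaging gives $g'(0)^2\le2\sigma^2\kappa$.

With $s=\tanh(t/2)$, formula (3) yields
$$\frac{v^*A[t]v}{\cosh^2(t/2)}=\bigl(1-s^2h(\pi)+2sg'(0)\bigr)+\mathrm i\bigl(g(0)-s^2g(\pi)-2sh'(0)\bigr).$$
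The real part differs from $1$ by at most $\tau^2+3\sigma\tau$. The imaginary part has modulus at most $\sigma+\sigma\tau^2+\tau$.

Choose an $H$-orthonormal basis whose first vectors span the vectors supported in $S_i$. Let $B$ be the matrix of the form $A[t]/\cosh^2(t/2)$ in this basis, partitioned accordingly. We have shown that
$$\|B-I\|_2\le\sigma+\eta+\tau^2,\qquad \tfrac12(B+B^*)\succeq(1-\eta+\tau-\tau^2)I.$$
Consequently,
$$\|B_{11}^{-1}B_{12}\|_2\le\frac{\sigma+\eta+\tau^2}{1-\eta+\tau(1-\tau)}\le\frac{\sigma+\eta}{1-\eta},$$
where the last step uses $\tau\le\eta$. In this basis $Q_i[t]$ is $\begin{pmatrix}O&-B_{11}^{-1}B_{12}\\O&I\end{pmatrix}$, and (6) follows. ∎

## 3. Convergence of the one-level iteration

The next theorem turns a bound on single local solves into a bound on the iteration. It does not assume that $A$ is nonsingular.

**Theorem 3.1.** *Let $S_1,\dots,S_p$ be a $(\delta,k)$-cover, and let $\|\cdot\|$ be the Euclidean norm or a weighted max norm. Let $t>0$, and suppose that $\|Q_i[t]\|\le\Gamma$ for all $i$ and all weights. If*
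$$\vartheta:=\Gamma^ke^{-t\ell}<1,$$
*then*
$$\|T^m\|\le e^{t\ell}\,\vartheta^{\lceil mp/(p-1)\rceil}\quad(m\ge1),\qquad\rho(T)\le\vartheta^{p/(p-1)}.\tag{7}$$
*In particular, $A$ is nonsingular and the iteration converges to the solution of (1) from every initial vector.*

*Proof.* The $Q_i[t]$ are nonzero projections, so $\lambda=t^{-1}\log\Gamma\ge0$. Extend $S_\nu$ and $Q_\nu$ periodically to $\nu=1,\dots,mp$. Given $v_0$, put $v_\nu=Q_\nu v_{\nu-1}$. Write $\bar S_\nu=S_\nu\cup\partial S_\nu$, and write $v|_S$ for $v$ with its entries outside $S$ set to zero.

Starting from $\phi_0=0$, define
$$\psi_\nu(x)=\min_{y\in\partial S_\nu}\bigl(\phi_{\nu-1}(y)+d(x,y)\bigr),\qquad
\phi_\nu(x)=\begin{cases}\psi_\nu(x)-\lambda,&x\in\bar S_\nu,\\ \phi_{\nu-1}(x),&x\notin\bar S_\nu.\end{cases}\tag{8}$$
The function $\psi_\nu$ is a weight, although $\phi_\nu$ need not be. Moreover, $\psi_\nu\le\phi_{\nu-1}$ on $\partial S_\nu$. Since $v_\nu|_{\bar S_\nu}=Q_\nu(v_{\nu-1}|_{\partial S_\nu})$, we obtain
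$$\bigl\|e^{t\Phi_\nu}v_\nu|_{\bar S_\nu}\bigr\|
=\Gamma^{-1}\bigl\|e^{t\Psi_\nu}Q_\nu(v_{\nu-1}|_{\partial S_\nu})\bigr\|
\le\bigl\|e^{t\Psi_\nu}v_{\nu-1}|_{\partial S_\nu}\bigr\|
\le\bigl\|e^{t\Phi_{\nu-1}}v_{\nu-1}|_{\bar S_\nu}\bigr\|.$$
Nothing changes outside $\bar S_\nu$. Hence $\|e^{t\Phi_\nu}v_\nu\|$ is nonincreasing in $\nu$, and
$$\|T^m\|\le\max_x e^{-t\phi_{mp}(x)}.\tag{9}$$

Fix $x$. Put $x_{mp}=x$ and trace (8) backwards. If $x_\nu\in\bar S_\nu$, call step $\nu$ *active* and let $x_{\nu-1}\in\partial S_\nu$ attain the minimum defining $\psi_\nu(x_\nu)$. Otherwise put $x_{\nu-1}=x_\nu$. In both cases,
$$x_{\nu-1}\notin S_\nu.\tag{10}$$
Let $L_\nu=\sum_{j=1}^{\nu}d(x_{j-1},x_j)$, with $L_0=0$. If there are $\alpha$ active steps, then
$$\phi_{mp}(x)=L_{mp}-\lambda\alpha.$$

Assign step $\nu$ to the group numbered $\lfloor L_{\nu-1}/\ell\rfloor$. The group numbers lie in $\{0,\dots,g-1\}$, where $g=1+\lfloor L_{mp-1}/\ell\rfloor$. In particular, $L_{mp}\ge(g-1)\ell$.

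The steps in a group are consecutive. Their vertices $x_{\nu-1}$ lie on a walk with fewer than $\ell$ edges, and hence in one $\delta$-ball. By (10), a block containing this ball cannot occur in the group. The group thus has at most $p-1$ steps, and their block indices are distinct. For each active step the ball meets $\partial S_\nu$, so at most $k$ of these steps are active.

It follows that $g\ge\lceil mp/(p-1)\rceil$ and $\alpha\le kg$. Therefore
$$e^{-t\phi_{mp}(x)}\le e^{-t(g-1)\ell}\,\Gamma^{kg}=e^{t\ell}\vartheta^g\le e^{t\ell}\vartheta^{\lceil mp/(p-1)\rceil}.$$
With (9) this proves the first bound in (7). Taking $m$th roots gives the second. Finally, $Av=0$ implies $Tv=v$, and hence $v=0$. ∎

We first apply this to the matrices treated in [1] and [3].

**Theorem 3.2.** *Let $A$ be an $H$-matrix, and let the cover have overlap $\delta\ge0$. If $w>0$ and $|J|w\le\mu w$ with $0<\mu<1$, then*
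$$\|T\|_w\le\mu^{2\delta+1}.$$
*Moreover,*
$$\rho(T)\le\rho(|J|)^{(2\delta+1)p/(p-1)}.\tag{11}$$

*Proof.* By Lemma 2.1, Theorem 3.1 applies with $\Gamma=1$ and $\vartheta=\mu^\ell$. Since $\lceil p/(p-1)\rceil=2$, the case $m=1$ gives the norm bound. For $\rho(|J|)<\mu<1$, the vector $w=(\mu I-|J|)^{-1}(1,\dots,1)^T$ is admissible. Letting $\mu\downarrow\rho(|J|)$ in (7) gives (11). ∎

If $A$ is a nonsingular $M$-matrix and $Aw>0$, then $w>0$ and $|J|w<w$. Theorem 3.2 therefore gives an explicit contraction factor in each norm used in [1, Theorem 3.5].

We next drop all assumptions on signs, dominance and definiteness.

**Theorem 3.3.** *Let $A$ satisfy (4), with $\kappa\ge2$, for a $(\delta,k)$-cover. For $0<\tau<1$ put*
$$\vartheta=\left(\frac{6\kappa}{1-\tau}\right)^k\left(\frac{\kappa-\tau}{\kappa+\tau}\right)^{\ell/2}.\tag{12}$$
*If $\vartheta<1$, then (7) holds in the Euclidean norm with $\tanh t=\tau/\kappa$. In particular, $A$ is nonsingular and the method converges for every ordering of the blocks if*
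$$\delta\ge k\kappa\log(12\kappa).\tag{13}$$

*Proof.* Combine Lemma 2.2 and Theorem 3.1. The second factor in (12) is at most $e^{-\tau\ell/\kappa}$. Under (13), the choice $\tau=1/2$ gives $\vartheta<1$. ∎

*Remark 3.4.* Condition (13) is useful when $\kappa$ is moderate and the graph is large, as for short implicit time steps. It does not replace a coarse space for an ill conditioned elliptic problem. The coarse correction of [1, Sect. 7] is a solve on one further index set. It can be included in the theorems above as an additional block, subject to the same hypotheses, which raises $p$ by one and $k$ by at most one.

## 4. Estimates in the energy norm

For positive definite matrices, the factor $\kappa^k$ in (12) can be avoided by working in the energy norm. The resulting bound involves $p$. Consecutive blocks that are disjoint and mutually nonadjacent can be merged without changing $T$, so for a sweep by colors, $p$ may be read as the number of colors.

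**Theorem 4.1.** *Assume (5), and let the cover have overlap $\delta$. For $0<\tau<1/(1+4\sigma)$ and $\Lambda$ as in (6),*
$$\|T\|_H\le\Lambda^p\left(\frac{\sqrt\kappa-\tau}{\sqrt\kappa+\tau}\right)^{\ell}.$$
*In particular,*
$$\|T\|_H\le(2+2\sigma)^p\exp\left(-\frac{\ell}{(1+4\sigma)\sqrt\kappa}\right).\tag{14}$$
*If $A$ is h.p.d., then for $0<\tau<1$,*
$$\|T\|_A\le\left(1+\frac{\tau^2}{(1-\tau)^2}\right)^{p/2}\left(\frac{\sqrt\kappa-\tau}{\sqrt\kappa+\tau}\right)^{\ell}.\tag{15}$$

*Proof.* Let $\phi_0=0$ and
$$\phi_i(x)=\min\Bigl\{\ell,\ \min_{y\notin S_i}\bigl(\phi_{i-1}(y)+d(x,y)\bigr)\Bigr\}.$$
By induction these are integer valued weights, and $\phi_i=\phi_{i-1}$ outside $S_i$. If $\phi_p(x)<\ell$, tracing the minima backwards produces a walk with fewer than $\ell$ edges that visits the complement of every block. This is impossible, so $\phi_p\equiv\ell$.

Take $t$ as in Lemma 2.3. The columns of $Q_i$ indexed by $S_i$ vanish, so $Q_ie^{-t\Phi_{i-1}}=Q_ie^{-t\Phi_i}$. Thus
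$$e^{t\ell}T=\prod_{i=p}^{1}e^{t\Phi_i}Q_ie^{-t\Phi_{i-1}}=\prod_{i=p}^{1}e^{t\Phi_i}Q_ie^{-t\Phi_i}.$$
Each factor has norm at most $\Lambda$, and
$$e^{-t}=\frac{\sqrt\kappa-\tau}{\sqrt\kappa+\tau}\le e^{-2\tau/\sqrt\kappa}.$$
This proves the first bound. Taking $\eta=1/2$ gives (14), and taking $\sigma=0$ gives (15). ∎

*Remark 4.2.* For small $\tau$, the right side of (15) is below one even when $\delta=0$. This recovers the convergence statement of [1, Theorem 3.8]. If a discretization with mesh size $h$ has $\kappa=O(h^{-2})$ and bounded $\sigma$ and $p$, then (14) gives convergence once the physical overlap $\delta h$ exceeds a constant independent of $h$. The skew part need not be small.

## 5. Increasing the overlap

Both the rates per layer and the exponent $\ell p/(p-1)$ are optimal.

**Theorem 5.1.** *(a) For all $p\ge2$, $\delta\ge0$ and $0<\mu<1$, equality holds in (11) for some nonsingular $M$-matrix with $\rho(J)=\mu$ and some cover by $p$ blocks with overlap $\delta$.*

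*(b) Fix $p\ge3$ and $\kappa\ge2$. Let $\rho_\delta$ be the supremum of $\rho(T)$ over all covers by $p$ blocks with overlap $\delta$ and all matrices satisfying (4). Then*
$$\lim_{\delta\to\infty}\rho_\delta^{1/\ell}=r^{p/(p-1)},\qquad r=\left(\frac{\kappa-1}{\kappa+1}\right)^{1/2}.$$

*(c) If the supremum in (b) is taken over h.p.d. matrices with condition number at most $\kappa$, the same formula holds with $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*Proof.* For the upper bound in (b), use (12) with $k=p-1$, let $\delta\to\infty$, and then let $\tau\to1$. For (c), Lemma 2.3 and rounding of the weight allow $\Gamma=e^t\sqrt\kappa\,\Lambda$ in the Euclidean norm. Apply Theorem 3.1 and take the same limits.

For the lower bounds, use the cycle $\mathbb Z/p\ell\mathbb Z$ and
$$(Av)_x=(\zeta_1+\zeta_2)v_x-v_{x+1}-\zeta_1\zeta_2v_{x-1},\qquad\zeta_1=r^{-1}.$$

* In (a), take $r=\mu$ and $\zeta_2=0$. Then $J$ is $\mu$ times a cyclic shift.
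* In (b), take $\zeta_2=-r$. Then $A$ is $(r^{-1}-r)I$ plus a skew-symmetric matrix of norm at most $2$. Hence $\|A\|_2\le r^{-1}+r$ and $\|A_i^{-1}\|_2\le(r^{-1}-r)^{-1}$, which gives (4).
* In (c), take $\zeta_2=r$. Then $A$ is h.p.d. with condition number at most $((1+r)/(1-r))^2=\kappa$.

The blocks $S_j=\{x:d(x,j\ell)<\ell\}$, $j=1,\dots,p$, form a $(\delta,2)$-cover. The vertex $j\ell$ belongs only to $S_j$. The recurrence $Av=0$ has characteristic roots $\zeta_1,\zeta_2$, so the solve on $S_j$ sets
$$v_{j\ell}\leftarrow g\,v_{(j+1)\ell}+g'\,v_{(j-1)\ell},\qquad g=(\zeta_1^\ell+\zeta_2^\ell)^{-1},\quad g'=(\zeta_1\zeta_2)^\ell g.$$
These $p$ entries undergo a point Gauss–Seidel iteration of their own, and the eigenvalues of that iteration are eigenvalues of $T$. For $p=2$ in (a), one of them is $g^2=\mu^{2\ell}$.

For $p\ge3$, write its characteristic polynomial as $\det(z(I-L)-U)$, where $L$ and $U$ are strictly triangular. The last row of $U$ vanishes. Factor $z$ from that row, and put $z=0$ in the remaining determinant. The first column then has the single nonzero entry $-g$, in row $p$. The complementary minor is triangular with diagonal entries $-g$.

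Thus $p-1$ of the eigenvalues have product $\pm g^p$, and $\rho(T)\ge g^{p/(p-1)}$. In (a) we have $g=\mu^\ell$, and in the other cases $g\ge r^\ell/2$. ∎

## 6. Increasing the number of blocks

We now examine the dependence on $k$ in (13) and on $p$ in (15). The examples use nested or very irregular blocks. They describe the worst case, and a particular mesh decomposition may behave better.

Let $\delta_*(\kappa,k)$ be the least $\delta$ such that $\rho(T)<1$ for all $(\delta,k)$-covers and all matrices satisfying (4).

**Theorem 6.1.** *Let $k\ge3$ and $\kappa\ge10$. If*
$$2\delta+1\le(k-2)\Bigl((\kappa-1)\log\frac{\kappa-1}2-3\Bigr),\tag{16}$$
*then $\rho(T)>1$ for some $(\delta,k)$-cover and some real tridiagonal matrix that satisfies (4) and has positive definite symmetric part. Consequently, $\delta_*(\kappa,k)/(k\kappa\log\kappa)$ lies between two positive absolute constants, and*
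$$\frac{k-2}2\le\liminf_{\kappa\to\infty}\frac{\delta_*(\kappa,k)}{\kappa\log\kappa}\le\limsup_{\kappa\to\infty}\frac{\delta_*(\kappa,k)}{\kappa\log\kappa}\le\frac k2.$$

*Proof.* Put $m=k-2$, $n=\ell+2m+1$, $\tanh t=1/\kappa$ and $a=2\sinh t$. On the path $1,\dots,n$ define
$$(Av)_x=v_{x-1}+av_x-v_{x+1},\qquad v_0=v_{n+1}=0.$$
The symmetric part is $aI$, and $\|A\|_2\le2\cosh t$, so (4) holds for every block. Take the blocks
$$[1,n-m],\quad\{n-m+1\},\ \dots,\ \{n\},\quad[1,n-1],$$
followed in the same order by their images under $x\mapsto n+1-x$.

The boundaries of the first $m+2$ blocks lie in $[n-m,n]$, and the others lie in $[1,m+1]$. No $\delta$-ball meets both intervals. Every $\delta$-ball therefore lies in $[1,n-1]$ or $[2,n]$ and meets at most $k$ boundaries.

Let
$$U_x=\frac{e^{xt}-(-1)^xe^{-xt}}{2\cosh t},\qquad V_x=(-1)^{n-x}U_{n+1-x}.$$
Regard $U$ and $V$ as vectors indexed by $1,\dots,n$. Then $AU$ is supported at $n$, $AV$ is supported at $1$, and $V_n=1$.

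Apply the first half of the sweep to $V$, and put $c=n-m+1$. The first solve replaces $V_x$ by $V_cU_x/U_c$ for $x<c$. The residual is then supported at $c$ and has modulus
$$\frac{U_mU_{c-1}+U_{m+1}U_c}{U_c}=\frac{U_{n+1}}{U_c}\ge1.$$
The inequality holds because $n+1$ is odd, so that $U_{n+1}=\cosh((n+1)t)/\cosh t$.

A singleton solve at $x$, with residual $\epsilon$ there, changes the entry by $-\epsilon/a$. If $x<n$, it creates the residual $-\epsilon/a$ at $x+1$. After the $m$ singleton solves, the last entry thus has modulus at least $a^{-m}-1\ge a^{-m}/2$. The solve on $[1,n-1]$ then produces a multiple $FU$ with
$$|F|\ge\frac{a^{-m}}{2U_n}>a^{-m}e^{-nt}.$$

The signed reflection $(\Sigma v)_x=(-1)^xv_{n+1-x}$ commutes with $A$ and exchanges $U$ and $V$ up to sign. The second half of the sweep therefore maps $U$ to $\pm FV$, and $TV=\pm F^2V$.

We have $t\le a/2\le1/(\kappa-1)$ and $n\le\ell+3m$. Hence (16) implies $nt\le m\log(1/a)$, and $|F|>1$. This gives the lower bounds for $\delta_*$. The upper bounds follow from (13), and from (12) with $\tau=1-1/\log\kappa$. ∎

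In the h.p.d. case the limiting worst case can be found exactly. Let $E(\kappa,p,\delta)$ be the supremum of $\|T\|_A$ over all h.p.d. matrices with condition number at most $\kappa$ and all covers by $p$ blocks with overlap $\delta$. Our example uses the fact, familiar from the quantum Zeno effect, that projections onto slowly turning subspaces move a vector with little loss of norm.

**Theorem 6.2.** *Suppose that $p\to\infty$, $\kappa/p^2\to\infty$ and $\ell/\sqrt{p\kappa}\to y\in(0,\infty)$. Then*
$$E(\kappa,p,\delta)\longrightarrow e^{-2y^2}.$$

*Proof.* With $\tau=2y/\sqrt p$, the two factors in (15) tend to $e^{2y^2}$ and $e^{-4y^2}$. This gives the upper bound.

For the lower bound, fix $y'>y$. Choose integers $D$ and angles $\Delta\in(\pi/p)\mathbb Z$ with
$$D/\sqrt{p\kappa}\to y',\qquad\Delta\sqrt p\to2y',$$
and put $m=D-\ell$. For large $p$, the vectors $f_\pm=p^{-1/2}(e^{\pm\mathrm ij\Delta})_{j=1}^p$ are orthonormal.

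Use the vertices $(x,j)\in(\mathbb Z/L\mathbb Z)\times\{1,\dots,p\}$, with $L$ large. Join two vertices when their first coordinates differ by at most one. With the Fourier transform $\hat v(\xi)=\sum_xv_xe^{-\mathrm ix\xi}$, let $A$ be the block circulant matrix with symbol
$$I+\sum_\pm(a_\pm(\xi)-1)f_\pm f_\pm^*,\qquad a_\pm(\xi)=\kappa^{-1}+(1-\kappa^{-1})\sin^2\bigl(\kappa^{-1/2}\pm\xi/2\bigr).$$
The symbol has degree one, so $A$ couples only adjacent vertices. It is Hermitian with spectrum in $[\kappa^{-1},1]$. The entries $(j,j)$ and $(j+1,j)$ of the symbol of $A^{-1}$ are
$$c_0=\frac{a_+^{-1}+a_-^{-1}+p-2}{p},\qquad c_1=\frac{e^{\mathrm i\Delta}(a_+^{-1}-1)+e^{-\mathrm i\Delta}(a_-^{-1}-1)}p.$$
They satisfy $|c_1|\le c_0\le(2\kappa+p)/p$.

For $1<j<p$, let $S_j$ be the complement of the layer $(\mathbb Z/L\mathbb Z)\times\{j\}$. Let $S_1$ and $S_p$ be the complements of $[1,m]\times\{1\}$ and $[D+1,D+m]\times\{p\}$. No $\delta$-ball meets both of these last two sets, so the cover has overlap $\delta$.

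Let $v$ and $v'$ be $A^{-1}$ applied to the indicator vectors of those two sets. Then $Q_1v=v$ and $Q_pv'=v'$. All $Q_j$ are $A$-orthogonal projections. If $Z_j$ is the restriction to layer $j$, then
$$Q_j=A^{-1}Z_j^T(Z_jA^{-1}Z_j^T)^{-1}Z_j,\qquad1<j<p.$$
Evaluating $|v'^*ATv|/(\|v\|_A\|v'\|_A)$ by Parseval's identity and letting $L\to\infty$ gives
$$E(\kappa,p,\delta)\ge\frac{\left|\int_{-\pi}^{\pi}K\,c_0\,e^{\mathrm iD\xi}(c_1/c_0)^{p-1}\,d\xi\right|}{\int_{-\pi}^{\pi}K\,c_0\,d\xi},\qquad K(\xi)=\Bigl|\sum_{x=1}^me^{-\mathrm ix\xi}\Bigr|^2.\tag{17}$$

Fix $R>0$. Uniformly for $|\xi|\le R/\sqrt{p\kappa}$, we have $\kappa a_\pm\to2$, $pc_0/\kappa\to1$, and
$$\beta:=\frac{a_+-a_-}{a_++a_-}=(1+o(1))\frac{\xi\sqrt\kappa}2,\qquad\frac{c_1}{c_0}=\cos\Delta-\mathrm i\beta\sin\Delta+O(p/\kappa).$$
Since $p^2/\kappa\to0$, it follows on this interval that
$$e^{\mathrm iD\xi}(c_1/c_0)^{p-1}=\exp\bigl(\mathrm iD\xi-p\Delta^2/2-\mathrm ip\Delta\beta+o(1)\bigr)\longrightarrow e^{-2y'^2}.$$
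Finally, $\int K=2\pi m$, $K\le\pi^2/\xi^2$ and $m/\sqrt{p\kappa}\to y'-y>0$. The complement of the interval thus carries a fraction $O(1/R)$ of the mass of $K$, while $pc_0/\kappa$ stays bounded and $|c_1/c_0|\le1$. Since $R$ is arbitrary, the right side of (17) tends to $e^{-2y'^2}$. Let $y'\downarrow y$. ∎

## References

1. M. Benzi, A. Frommer, R. Nabben, D.B. Szyld (2001): Algebraic theory of multiplicative Schwarz methods. Numer. Math. **89**, 605–639
2. J.H. Bramble, J.E. Pasciak, J. Wang, J. Xu (1991): Convergence estimates for product iterative methods with applications to domain decomposition. Math. Comp. **57**, 1–21
3. R. Bru, F. Pedroche, D.B. Szyld (2004): Overlapping additive and multiplicative Schwarz iterations for H-matrices. Linear Algebra Appl. **393**, 91–105
4. X.-C. Cai (1994): Multiplicative Schwarz methods for parabolic problems. SIAM J. Sci. Comput. **15**, 587–603
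5. X.-C. Cai, O.B. Widlund (1993): Multiplicative Schwarz algorithms for some nonsymmetric and indefinite problems. SIAM J. Numer. Anal. **30**, 936–952
6. J.M. Combes, L. Thomas (1973): Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys. **34**, 251–270
7. S. Demko, W.F. Moss, P.W. Smith (1984): Decay rates for inverses of band matrices. Math. Comp. **43**, 491–499
8. C. Echeverría, J. Liesen, P. Tichý (2021): Analysis of the multiplicative Schwarz method for matrices with a special block structure. Electron. Trans. Numer. Anal. **54**, 31–50
9. M. Griebel, P. Oswald (1995): On the abstract theory of additive and multiplicative Schwarz algorithms. Numer. Math. **70**, 163–180
10. Yu.A. Kuznetsov (1988): New algorithms for approximate realization of implicit difference schemes. Soviet J. Numer. Anal. Math. Modelling **3**, 99–114
11. P.-L. Lions (1989): On the Schwarz alternating method II: Stochastic interpretation and order properties. In: Domain Decomposition Methods, pp. 47–70, SIAM, Philadelphia
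12. S. Shin, M. Anitescu, V.M. Zavala (2020): Overlapping Schwarz decomposition for constrained quadratic programs. arXiv:2003.07502
13. S. Shin, V.M. Zavala, M. Anitescu (2018): Decentralized schemes with overlap for solving graph-structured optimization problems. arXiv:1810.00491
14. J. Xu, L. Zikatanov (2002): The method of alternating projections and the method of subspace corrections in Hilbert space. J. Amer. Math. Soc. **15**, 573–597
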